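# Competing with the Best Rolling Window in Distribution-Free Predictive Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under temporal drift, prediction sets are often calibrated on a rolling window, and adaptive methods are judged against the window whose coverage turns out best. Existing theory compares them with upper bounds on the windows' errors instead. We determine, up to constants, what can be guaranteed against the actual errors. The result covers arbitrary drift, every batch size $B$, and every coverage loss of at most polynomial growth. The optimal guarantee is the value of a moment problem of order $B$, and a weighted median of the windows attains it. When the loss is the $p$-th power of the coverage error and the best window has average loss $\eta$, the guarantee is of order $\eta^\theta$, where $\theta=(\lfloor p\rfloor+(p-\lfloor p\rfloor)^2)/p$ for $p<B$ and $\theta=B/p$ for $p\ge B$. A constant-factor oracle inequality exists exactly when the loss is comparable to one of the integer powers $1,\dots,B$.

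## 1 Introduction

The prediction sets of a deployed model must be recalibrated as its environment changes. A common remedy is to calibrate on the last $k$ batches of data, and the difficulty lies in choosing $k$. Han, Huang and Wang (2024a) choose it adaptively and assess their rule in two ways. Their theorem compares its coverage error with the smallest of a family of bias-variance *bounds*, one for each window. Their experiments compare its time-averaged coverage error with the *actual* error of the best fixed window in hindsight. The second benchmark can be far smaller than the first, and their theory does not address it. Standard results on prediction with expert advice do not apply directly either, because the coverage of a set is never observed. One sees only a batch of $B$ scores, after which the distribution may change. If some window covers well, how well can a procedure cover?

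**Main contributions.** We answer this question with an algorithm and a matching lower bound for general losses, without restricting the drift. Suppose that the loss is the $p$-th power of the absolute coverage error, and that the best window has average loss $\eta$. Over a long horizon, the best possible guarantee is of order $\eta^\theta$, with the following exponents.

| | $p=1/2$ | $p=1$ | $p=3/2$ | $p=2$ | $p=5/2$ | $p=3$ |
|---|---|---|---|---|---|---|
| $B=1$ | 1/2 | **1** | 2/3 | 1/2 | 2/5 | 1/3 |
| $B=2$ | 1/2 | **1** | 5/6 | **1** | 4/5 | 2/3 |
| $B\ge3$ | 1/2 | **1** | 5/6 | **1** | 9/10 | **1** |

Two scores per period suffice to match the best window within a constant factor in absolute error, or in squared error. For the intermediate power $3/2$, no fixed batch size suffices.

**Related works.** Adaptive windows with bias-variance guarantees were developed by Mazzetto and Upfal (2023) and Han, Huang and Wang (2024a, 2024b). The closest later work is Liang, Ren and Chen (2026). They obtain minimax rates, up to logarithms, for the cumulative absolute error in training-conditional coverage, in terms of the number of change points or the total drift. These guarantees depend on how much the distributions move, and can be polynomially larger than ours (Example 4.1). Gui, Barber and Ma (2026) study the same error for i.i.d. data under a long-run coverage constraint.

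Several methods aggregate online conformal predictors. Zaffran et al. (2022), Bhatnagar et al. (2023) and Gibbs and Candès (2024) use the pinball loss, whose relation to coverage depends on the density of the scores. Gasparin and Ramdas (2024) use a weighted majority vote and compete with the best expert in set size. For nested sets, that vote is a weighted median. We are not aware of earlier work on how the loss and the batch size determine the attainable guarantee in coverage.

Our tools have several sources. Reweighting the two sides of a weighted median is the probabilistic bisection method (Horstein, 1963; Burnashev and Zigangirov, 1974; see also Karp and Kleinberg, 2007). Controlling an unobservable absolute error by signed comparisons is familiar from density estimation (Bousquet, Kane and Moran, 2019). Repeated observations are used to access higher moments by Casalaina-Martin et al. (2017) and Tian, Kong and Valiant (2017), and for coverage by Lee, Barber and Willett (2023). Our second set of weights follows the primal-dual pattern of Agrawal and Devanur (2015) and Bernstein and Shimkin (2015). The lower bound uses priors with matching moments, as in Lepski, Nemirovski and Spokoiny (1999). In their problem of estimating an $L_p$ norm, the even integers are exceptional. Here the odd integers are exceptional too.

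**Notation.** We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$, and $\delta_x$ is a point mass. The relation $a\lesssim b$ means $a\le Cb$ for a constant $C$, and $a\asymp b$ means that it holds in both directions. For a measure $\mu$, let $\mu(f)=\int f\,d\mu$. In particular, $\mu(z^j)$ is its $j$-th moment.

**Outline.** Section 2 states the problem, and Section 3 constructs the algorithm. Section 4 gives the upper and lower bounds with their consequences. Section 5 lists limitations and open questions. Complete proofs are in the appendices.

## 2 Problem setup

### 2.1 Rolling windows and their coverage loss

Fix $\alpha\in(0,1)$, and put $\gamma=1-\alpha$ and $r=\min\{\alpha,\gamma\}/2$. There are $T\ge2$ periods. In period $t$, the conformity score $s(x,y)$ of a new observation has distribution $Q_t$ with CDF $F_t$, and we receive a batch of scores $\mathcal D_t=\{u_{t,i}\}_{i=1}^B$. A threshold $q\in[-\infty,\infty]$ defines the prediction set $\{y:s(x,y)\le q\}$. Its training-conditional coverage is $F_t(q)$, so its *coverage error* is
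$$e_t(q)=F_t(q)-\gamma .$$

**Assumption 2.1 (Sampling).** The CDFs $F_t$ are continuous, the batches are independent, and $\mathcal D_t$ is an i.i.d. sample from $Q_t$.

The *environment* $\mathbf Q=(Q_1,\dots,Q_T)$ is deterministic and otherwise arbitrary. A *procedure* computes a threshold $\widehat q_t$ from $\mathcal D_1,\dots,\mathcal D_t$ and independent randomness. It may know $T$.

A *loss* is a continuous nondecreasing function $\ell:[0,1]\to[0,1]$ with $\ell(0)=0$ and $\ell(1)=1$. A sequence of thresholds $q=(q_t)$ has average loss
$$L_\ell(q)=\frac1T\sum_{t=1}^T\ell\big(|e_t(q_t)|\big).$$
The choice $\ell(z)=z$ gives the mean absolute coverage error used in the experiments of Han, Huang and Wang (2024a). Some results use the following condition, which holds for powers, truncated powers and the Huber loss.

**Assumption 2.2 (Growth).** For some $p>0$, the function $\ell(z)/z^p$ is nonincreasing on $(0,1]$.

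The window of length $k$ pools the last $\min\{k,t\}$ batches, including $\mathcal D_t$. If the pool has $n$ scores, its threshold $\widehat q_{t,k}$ is the $\lceil\gamma n\rceil$-th smallest. Our benchmark is
$$\mathrm{OPT}(\mathbf Q)=\min_{k\in[T]}\mathbb E\,L_\ell(\widehat q_{\cdot,k}).$$

**Problem 2.1 (Competing with the best window).** For $\eta\in(0,1]$ and large $T$, determine
$$\mathcal R_T(\eta)=\inf_{\text{procedures}}\ \sup_{\mathbf Q:\ \mathrm{OPT}(\mathbf Q)\le\eta}\mathbb E\,L_\ell(\widehat q),$$
and attain it without knowing $\eta$.

In online conformal prediction, the set is usually issued before $\mathcal D_t$ arrives. The natural benchmark then uses the *lagged windows* $\widehat q_{t-1,k}$, with $\widehat q_{0,k}=\infty$. We treat both versions.

### 2.2 A moment problem

For probability measures on $[0,1]$, write $\nu\preceq_m\mu$ if $\nu(z^j)\le\mu(z^j)$ for all $j\in[m]$. For $\eta\ge0$, define
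$$\omega_m(\eta)=\sup\big\{\nu(\ell):\ \nu\preceq_m\mu,\ \ \mu(\ell)\le\eta\big\},\tag{1}$$
where the supremum is over both measures.

Here $\mu$ plays the role of the distribution over time of a good window's absolute error. The quantity $\omega_m(\eta)$ is the largest loss of an error distribution that is no worse in its first $m$ moments. We will show that $\omega_B$ answers Problem 2.1.

The function $\omega_m$ is nonnegative and nondecreasing. Mixing feasible pairs shows that it is concave. Hence
$$\omega_m(C\eta)\le C\,\omega_m(\eta)\qquad\text{for all } C\ge1.\tag{2}$$

## 3 Methodology

We first set aside some current scores for evaluating the windows. We then show how those scores control the moments of the coverage error, and combine the moments to handle a given loss.

### 3.1 Holding out current scores

The threshold $\widehat q_{t,k}$ depends on $\mathcal D_t$, so the same batch cannot evaluate it without bias. Choose $m\in[B]$. In each period, replace $u_{t,1},\dots,u_{t,m}$ by independent dummy values, equal to $-\infty$ with probability $\gamma$ and $+\infty$ otherwise. Earlier batches are kept intact. Let $\widetilde q_{t,k}$ be the same order statistic as before, computed from the modified pool.

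**Theorem 3.1 (Cost of holding out).** Under Assumptions 2.1 and 2.2, for all $t$ and $k$,
$$\mathbb E\,\ell\big(|e_t(\widetilde q_{t,k})|\big)\le\Gamma_m\,\mathbb E\,\ell\big(|e_t(\widehat q_{t,k})|\big),\qquad\text{where}\quad\Gamma_m=\prod_{i=B-m+1}^B\Big(1+\frac pi\Big).$$

The proof is in Appendix A.1. It remains to compete with thresholds that are fixed before $m$ fresh scores are seen. We do this in the following more general setting.

**Assumption 3.1 (Predictable candidates).** There is a filtration $(\mathcal F_t)$ such that the CDF $F_t$ and the candidates $q_{t,1},\dots,q_{t,N}\in[-\infty,\infty]$ are $\mathcal F_{t-1}$-measurable. The scores $u_{t,1},\dots,u_{t,m}$ are $\mathcal F_t$-measurable, and are i.i.d. with CDF $F_t$ given $\mathcal F_{t-1}$.

This allows the drift to depend on the past, and the score function to be retrained on past data. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$.

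### 3.2 Moment inequalities for a weighted median

For $j\in[m]$, the statistic
$$Z_{t,j}(q)=\prod_{i=1}^j\big(\mathbf 1\{u_{t,i}\le q\}-\gamma\big)$$
satisfies $\mathbb E_tZ_{t,j}(q)=e_t(q)^j$ whenever $q$ is $\mathcal F_{t-1}$-measurable. For even $j$, this is the absolute power that we need. For odd $j$, the sign is unknown, and we use the ordering of the candidates in its place.

Take positive $\mathcal F_{t-1}$-measurable weights $w_{t,k}$ that sum to one. Their *weighted median* $\widehat q_t$ is the smallest candidate with $\sum_kw_{t,k}\mathbf 1\{q_{t,k}\le\widehat q_t\}\ge1/2$. Let $W_<$, $W_=$ and $W_>$ be the total weights below, at and above $\widehat q_t$. Define
$$\sigma_{t,k}=\begin{cases}1,&q_{t,k}<\widehat q_t,\\ (W_>-W_<)/W_=,&q_{t,k}=\widehat q_t,\\ -1,&q_{t,k}>\widehat q_t.\end{cases}$$
Then $\sum_kw_{t,k}\sigma_{t,k}=0$. Also $|\sigma_{t,k}|\le1$, because $W_<$ and $W_>$ are at most $1/2$. Set
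$$\begin{aligned}
S_{t,k,j}&=\sigma_{t,k}Z_{t,j}(\widehat q_t),&\quad D_{t,k,j}&=S_{t,k,j}&&\text{for odd }j,\\
S_{t,k,j}&=Z_{t,j}(\widehat q_t),&\quad D_{t,k,j}&=S_{t,k,j}-2Z_{t,j}(q_{t,k})&&\text{for even }j.
\end{aligned}\tag{3}$$

**Lemma 3.1 (Median inequalities).** Under Assumption 3.1, for all $t\in[T]$, $k\in[N]$ and $j\in[m]$,
$$\sum_{k'=1}^Nw_{t,k'}\,\mathbb E_tD_{t,k',j}\le0,\tag{4}$$
$$|e_t(\widehat q_t)|^j-2|e_t(q_{t,k})|^j\ \le\ \mathbb E_tD_{t,k,j}\ \le\ \mathbb E_tS_{t,k,j}\ \le\ |e_t(\widehat q_t)|^j.\tag{5}$$

The proof is in Appendix A.2.

### 3.3 Aggregation for a general loss

By Lemma 3.1, exponential weighting can compete with every candidate under a polynomial loss $P_t(z)=\sum_j\lambda_{t,j}z^j$ with nonnegative coefficients. The polynomial may even change over time.

The right polynomial for $\ell$ depends on the unknown quality of the best candidate, so we learn it with a second set of weights. In each period we choose a reference error $z_t$ that maximizes $P_t(z)-\ell(z)$. The coefficient of $z^j$ gains weight when the data indicate that our $j$-th moment exceeds twice that of the reference errors.

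> **Algorithm 1: Moment-balancing median**
>
> **Input:** Candidates $q_{t,k}$, fresh scores $u_{t,1},\dots,u_{t,m}$, level $\alpha$, loss $\ell$ and horizon $T$.
>
> Let $\beta=\frac13\sqrt{2\log(Nm+1)/T}$. For $t=1,\dots,T$:
>
> 1. Compute
> $$w_{t,k}=\frac{\exp(\beta\sum_{\tau<t}G_{\tau,k})}{\sum_{k'}\exp(\beta\sum_{\tau<t}G_{\tau,k'})},\qquad v_{t,k,j}=\frac{\exp(\beta\sum_{\tau<t}H_{\tau,k,j})}{1+\sum_{k',j'}\exp(\beta\sum_{\tau<t}H_{\tau,k',j'})}.$$
> 2. **Output** the weighted median $\widehat q_t$ of the candidates under $w_t$.
> 3. Let $\lambda_{t,j}=\sum_kv_{t,k,j}$ and $P_t(z)=\sum_{j=1}^m\lambda_{t,j}z^j$. Let $z_t$ be the smallest maximizer of $P_t-\ell$ on $[0,1]$.
> 4. Compute (3) from the fresh scores, and set
> $$G_{t,k}=\sum_{j=1}^m\lambda_{t,j}D_{t,k,j},\qquad H_{t,k,j}=S_{t,k,j}-2z_t^j.$$

Each period requires one weighted median, one scalar maximization and $O(Nm)$ further operations. Applying the algorithm to rolling windows gives our procedure for Problem 2.1.

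> **Algorithm 2: Aggregated rolling windows for predictive inference**
>
> **Input:** Batches $\mathcal D_t$, score function $s$, level $\alpha$, loss $\ell$, horizon $T$ and $m\in[B]$.
>
> Run Algorithm 1 with $N=T$ and $q_{t,k}=\widetilde q_{t,k}$. For the lagged benchmark, use $q_{t,k}=\widehat q_{t-1,k}$ instead.
>
> **Output** in period $t$ the prediction set $\{y:s(\cdot,y)\le\widehat q_t\}$.

## 4 Theoretical analysis

The first result says that, up to a factor of five, the errors of Algorithm 1 have no larger moments than some error distribution that is nearly as good as the best candidate. It holds for every loss.

**Theorem 4.1 (Oracle inequality for Algorithm 1).** Let Assumption 3.1 hold. Take $\delta\in(0,1)$ and put $\varepsilon=13\sqrt{\log(4Nm/\delta)/T}$. With probability at least $1-\delta$, there is a probability measure $\mu$ on $[0,1]$ such that
$$\mu(\ell)\le\min_{k\in[N]}L_\ell(q_{\cdot,k})+\varepsilon\qquad\text{and}\qquad\frac1T\sum_{t=1}^T|e_t(\widehat q_t)|^j\le5\,\mu(z^j)\quad\text{for all }j\in[m].$$
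On the same event,
$$L_\ell(\widehat q)\le5\,\omega_m\Big(\min_{k\in[N]}L_\ell(q_{\cdot,k})+\varepsilon\Big).$$

The converse shows that, up to constants, a procedure can guarantee only what follows from such moment bounds. It holds for the rolling windows themselves, and the procedure may be judged by a second loss $\widetilde\ell$.

**Theorem 4.2 (Lower bound).** For each $B$ there is a constant $c_B>0$ with the following property. Let $\ell$ be a loss, let $\eta>0$, and let $\widetilde\ell:[0,1]\to[0,1]$ be nondecreasing with $\widetilde\ell(0)=0$. Let $\mu$ and $\nu$ be probability measures on $[0,r]$ with $\mu(\ell)\le\eta$ and $\nu\preceq_B\mu$. Then, over environments satisfying Assumption 2.1,
$$\liminf_{T\to\infty}\ \inf_{\text{procedures}}\ \sup_{\mathbf Q:\ \mathrm{OPT}(\mathbf Q)\le\eta}\mathbb E\,L_{\widetilde\ell}(\widehat q)\ \ge\ c_B\,\nu(\widetilde\ell).$$
The same holds for the lagged benchmark.

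Together with Theorem 3.1, these results solve Problem 2.1.

**Theorem 4.3 (Optimal guarantee).** Let Assumptions 2.1 and 2.2 hold. In every environment, Algorithm 2 satisfies
$$\mathbb E\,L_\ell(\widehat q)\le5\,\omega_m\bigg(\Gamma_m\,\mathrm{OPT}(\mathbf Q)+13\sqrt{\frac{\log(4mT^2)}T}\bigg)+\frac1T.\tag{6}$$
For every $\eta\in(0,1]$,
$$c_B\,r^p\,\omega_B(\eta)\ \le\ \liminf_{T\to\infty}\mathcal R_T(\eta)\ \le\ \limsup_{T\to\infty}\mathcal R_T(\eta)\ \le\ 5\,\Gamma_B\,\omega_B(\eta).\tag{7}$$
For the lagged benchmark, both statements hold with $\Gamma_m$ and $\Gamma_B$ replaced by $1$.

Algorithm 2 does not use $\eta$, while the lower bound applies even to procedures that know it. For power losses, the moment problem can be solved within a factor of two.

**Corollary 4.1 (Power losses).** Let $\ell(z)=z^p$ with $p>0$, and define
$$\theta(p,B)=\begin{cases}\dfrac{\lfloor p\rfloor+(p-\lfloor p\rfloor)^2}{p},&p<B,\\[2mm] B/p,&p\ge B.\end{cases}$$
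Then $\frac12\eta^{\theta(p,B)}\le\omega_B(\eta)\le\eta^{\theta(p,B)}$ for $\eta\in(0,1]$. Hence both limits in (7) are of order $\eta^{\theta(p,B)}$, with constants depending only on $p$, $B$ and $\alpha$.

It suffices here to hold out $m=\min\{\lceil p\rceil,B\}$ scores, since $\theta(p,m)=\theta(p,B)$. With this choice, $\Gamma_m\le(1+p)^{\lceil p\rceil}$, and $\Gamma_m\to1$ as $B\to\infty$.

**Corollary 4.2 (Losses that admit a constant factor).** Let Assumptions 2.1 and 2.2 hold. The following are equivalent.

1. There are a constant $C$ and procedures with $\mathbb E\,L_\ell(\widehat q)\le C\cdot\mathrm{OPT}(\mathbf Q)+o(1)$ as $T\to\infty$, uniformly in $\mathbf Q$.
2. For some integer $j\in[B]$, we have $\ell(z)\asymp z^j$ on $[0,1]$.

The first two examples below compare (6) with earlier guarantees, for $\ell(z)=z$. The third concerns the frequency of large errors. We hold $B$ and $\alpha$ fixed, and verify the claims in Appendix A.7.

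**Example 4.1 (Occasional anomalies).** Let $Q_t=\mathrm{Unif}(0,1)$, except that $Q_t=\mathrm{Unif}(1,2)$ when $t$ is a multiple of $\lceil\sqrt T\rceil$. The bias-variance bound of Han, Huang and Wang (2024a) is at least of order $T^{-1/4}$ in every period. The change-point rate of Liang, Ren and Chen (2026) also gives average error $T^{-1/4}$, up to logarithms. In contrast, (6) gives $O(\sqrt{\log T/T})$.

**Example 4.2 (Recurring regimes).** Take $\alpha=0.1$, and let $Q_t$ switch between $\mathrm{Unif}(0,1)$ and $\mathrm{Unif}(1,2)$ every $K$ periods. As $T\to\infty$, the best window and Algorithm 2 have average error $O(K^{-1/3})$. The rule of Han, Huang and Wang (2024a), tuned as in their oracle inequality, has average error tending to $0.1$ for every $K$. With that tuning, it therefore has no guarantee that vanishes with $\eta$.

**Example 4.3 (Coverage within a tolerance).** Let $0<a\le h\le r$ and $\eta\in(0,1]$. Suppose that some lagged window has absolute error above $a$ in an expected fraction at most $\eta$ of the periods. As $T\to\infty$, the minimax expected fraction of periods in which a procedure has absolute error at least $h$ is of order
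$$\min\Big\{1,\ \min_{j\in[B]}\frac{a^j+\eta}{h^j}\Big\}.$$
Even as $\eta\to0$, a fraction of order $(a/h)^B$ is unavoidable.

**Proof sketch for Theorems 4.1 and 4.2.** The weights $w_t$ keep our average $P_t$-loss below twice that of any candidate. The weights $v_t$ ensure that any excess in one of our moments shows up in that loss. The choice of $z_t$ converts a difference in $P_t$ into a difference in $\ell$. The measure $\mu$ is then assembled from the reference errors and the errors of the best candidate.

For the lower bound, we turn the moment inequalities $\nu\preceq_B\mu$ into equalities, at the cost of a constant. We then construct two random environments that generate identically distributed data. In both, a short window settles at one threshold and the longest window at another. The short window is good in the first environment, and the longest window is good in the second. Every threshold is bad in at least one of them. The full arguments are in Appendices A.3 and A.4.

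## 5 Discussions

We have characterized how closely a procedure can follow the best rolling window when the drift is unrestricted. The guarantees are averages over time, so they complement bounds for a single period.

Several questions remain. Our bounds match for fixed $B$ and $\alpha$, and the constant $c_B$ in our proof decays at least exponentially in $B$. The sharp behavior when $B$ grows as $\eta$ shrinks is open, as is the optimal remainder in (6). The lower bound concerns thresholds on a given score. Finally, the algorithm is built for one chosen loss, and it would be useful to know which guarantees can hold for several losses at once.

## Appendix A: Proofs

### A.1 Proof of Theorem 3.1

For $0\le a\le b\le1$ with $b>0$, Assumption 2.2 gives $\ell(z)\ge\ell(b)(z/b)^p$ on $[a,b]$. Therefore
$$(p+1)\int_a^b\ell\ \ge\ b\ell(b)-a\ell(b)(a/b)^p\ \ge\ b\ell(b)-a\ell(a).$$
Put $f(x)=\ell(|x-\gamma|)$. Applying this inequality on each side of $\gamma$ yields
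$$(y-\gamma)f(y)-(x-\gamma)f(x)\le(p+1)\int_x^yf,\qquad0\le x\le y\le1.\tag{8}$$

We replace the current scores one at a time. Suppose that the pool contains $i$ genuine scores from period $t$. Its other entries are independent of these. Let $q$ be the $\rho$-th smallest entry, where $\rho$ is the rank that defines the window. Let $q'$ be the same order statistic after one genuine current score $u$ is replaced by a dummy value.

Let $q^-\le q^+$ be the $(\rho-1)$-th and $\rho$-th smallest entries other than $u$. If they do not exist, take them to be $-\infty$ and $+\infty$ respectively. Condition on all entries other than $u$, and put $x=F_t(q^-)$ and $y=F_t(q^+)$.

The threshold $q$ is the projection of $u$ onto $[q^-,q^+]$, and $F_t(u)$ is uniform on $[0,1]$. So the conditional mean of $f(F_t(q))$ is
$$xf(x)+\int_x^yf+(1-y)f(y).$$
The conditional mean of $f(F_t(q'))$ is $\gamma f(x)+(1-\gamma)f(y)$. By (8), the second mean exceeds the first by at most $p\int_x^yf$.

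The event $x<F_t(u)<y$ implies $q=u$. Hence
$$\mathbb E\int_x^yf\ \le\ \mathbb E\big[f(F_t(q))\,\mathbf 1\{q=u\}\big]\ \le\ \frac1i\,\mathbb Ef(F_t(q)).$$
The last step holds because the $i$ genuine current scores are exchangeable and almost surely distinct. Thus $\mathbb Ef(F_t(q'))\le(1+p/i)\,\mathbb Ef(F_t(q))$. Applying this for $i=B,B-1,\dots,B-m+1$ proves the theorem. ∎

### A.2 Proof of Lemma 3.1

Write $\widehat e=e_t(\widehat q_t)$ and $e_k=e_t(q_{t,k})$. Since $e_t$ is nondecreasing,
$$|e_k|\ge|\widehat e|\quad\text{if }\widehat e\ge0\text{ and }q_{t,k}\ge\widehat q_t,\quad\text{or if }\widehat e\le0\text{ and }q_{t,k}\le\widehat q_t.\tag{9}$$

Suppose that $j$ is even. Then $\mathbb E_tS_{t,k,j}=|\widehat e|^j$ and $\mathbb E_tD_{t,k,j}=|\widehat e|^j-2|e_k|^j$, which gives (5). The candidates covered by (9) have total weight at least $1/2$, which gives (4).

Suppose that $j$ is odd. Both conditional means equal $\sigma_{t,k}\widehat e^{\,j}$. So (4) follows from $\sum_kw_{t,k}\sigma_{t,k}=0$, and the last two inequalities in (5) are immediate. For the first, the difference $|\widehat e|^j-\sigma_{t,k}\widehat e^{\,j}$ is zero if $\widehat e=0$ or $\sigma_{t,k}=\operatorname{sign}(\widehat e)$. In all other cases (9) applies, and the difference is at most $2|\widehat e|^j\le2|e_k|^j$. ∎

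### A.3 Proof of Theorem 4.1

Write $\operatorname{av}(a_t)=T^{-1}\sum_ta_t$, $\widehat x_t=|e_t(\widehat q_t)|$ and $x_{t,k}=|e_t(q_{t,k})|$. The quantities $w_t$, $v_t$, $\lambda_t$ and $z_t$ are $\mathcal F_{t-1}$-measurable. Since $\sum_j\lambda_{t,j}\le1$, all gains $G_{t,k}$ and $H_{t,k,j}$ lie in $[-3,3]$.

The weights $v_t$ are exponential weights on $[N]\times[m]$ together with one extra action whose gain is always zero. Apply Lemma B.1 to both sets of weights, with $M=Nm+1$ and failure probability $\delta/2$ each. Its bound is at most $\varepsilon$. We work on the event where both conclusions hold. They hold for all actions simultaneously, so we may take $k$ to be a minimizer of $L_\ell(q_{\cdot,k})$.

For the weights $w_t$, Lemma B.1 and (4) give $\operatorname{av}(\mathbb E_tG_{t,k})\le\varepsilon$. By the first inequality in (5),
$$\operatorname{av}\big(P_t(\widehat x_t)\big)\le2\operatorname{av}\big(P_t(x_{t,k})\big)+\varepsilon.\tag{10}$$

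Next, define
$$d=\max_{k',j}\Big(\operatorname{av}\big(\mathbb E_tS_{t,k',j}-2z_t^j\big)\Big)_+\in[0,1].$$
For the weights $v_t$, Lemma B.1 and the last inequality in (5) give
$$d\le\operatorname{av}\Big(\sum_{k',j}v_{t,k',j}\,\mathbb E_tH_{t,k',j}\Big)+\varepsilon\le\operatorname{av}\big(P_t(\widehat x_t)-2P_t(z_t)\big)+\varepsilon.\tag{11}$$

By the choice of $z_t$, we have $P_t(x_{t,k})-P_t(z_t)\le\ell(x_{t,k})-\ell(z_t)$. Combining this with (10) and (11) yields
$$d+2\operatorname{av}\big(\ell(z_t)\big)\le2L_\ell(q_{\cdot,k})+2\varepsilon.\tag{12}$$
Moreover, (5) and the definition of $d$ imply that for every $j\in[m]$,
$$\operatorname{av}(\widehat x_t^{\,j})\le\operatorname{av}(\mathbb E_tS_{t,k,j})+2\operatorname{av}(x_{t,k}^j)\le d+2\operatorname{av}(z_t^j)+2\operatorname{av}(x_{t,k}^j).\tag{13}$$

Consider the probability measure
$$\mu=\frac15\Big[d\,\delta_1+(1-d)\,\delta_0+\frac2T\sum_{t=1}^T\delta_{z_t}+\frac2T\sum_{t=1}^T\delta_{x_{t,k}}\Big].$$
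Inequality (13) says that $\operatorname{av}(\widehat x_t^{\,j})\le5\mu(z^j)$. Inequality (12) gives $5\mu(\ell)\le4L_\ell(q_{\cdot,k})+2\varepsilon$. This proves the first assertion.

For the second, let $\nu=\frac45\delta_0+\frac1{5T}\sum_t\delta_{\widehat x_t}$. Then $\nu\preceq_m\mu$ and $L_\ell(\widehat q)=5\nu(\ell)$, so the claim follows from (1). ∎

### A.4 Proof of Theorem 4.2

If $\mu=\delta_0$, then $\nu=\delta_0$ and there is nothing to prove. Otherwise, Lemma B.2 provides probability measures $\mu'$ and $\nu'$ on $[0,r]$ with the same first $B$ moments and a common mean $\bar z>0$. They satisfy
$$\mu'(\ell)\le\eta,\qquad\nu'(\widetilde\ell)\ge\kappa_B\,\nu(\widetilde\ell).$$
The argument below applies to both the original and the lagged windows.

**Step 1: Two random environments.** For $z\in[0,r]$, define three distributions that have constant density on each of $[0,1]$, $[1,2]$, $[2,3]$ and $[3,4]$.

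| Type | Masses of the four intervals | Coverage errors at $q=1,2,3$ |
|---|---|---|
| $0$ | $(\gamma+z,\ 0,\ 0,\ \alpha-z)$ | $(z,\ z,\ z)$ |
| $-$ | $(\gamma-z,\ 0,\ z,\ \alpha)$ | $(-z,\ -z,\ 0)$ |
| $+$ | $(\gamma,\ z,\ 0,\ \alpha-z)$ | $(0,\ z,\ z)$ |

Their CDFs are 1-Lipschitz. Let $Q_\circ$ be their common value at $z=0$. Since $z\le r$, each of them is at least $Q_\circ/2$ as a measure.

Put $T_0=\lceil T/2\rceil$. For $t\le T_0$, let $Q_t=\mathrm{Unif}(3-1/T,\,3)$. For each $t>T_0$ independently, draw a type uniformly at random and then draw $z$. We use two priors for $z$:

- Under $\Pi_1$, draw $z\sim\nu'$ for type $+$, and $z\sim\mu'$ for the other types.
- Under $\Pi_3$, draw $z\sim\nu'$ for type $-$, and $z\sim\mu'$ for the other types.

Unless stated otherwise, probabilities now refer to the joint law of the environment and the data.

Given the type, the density of a batch is a polynomial in $z$ of degree at most $B$. So the data have the same law under both priors. The batches after $T_0$ are i.i.d., and each of their scores has the CDF $\bar F$ with interval masses
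$$(\gamma,\ \bar z/3,\ \bar z/3,\ \alpha-2\bar z/3).$$

**Step 2: Each prior has a good window.** Let $k_1=\lceil\sqrt T\rceil$ and $k_3=T$.

The CDF $\bar F$ is strictly increasing near $1$, and $\bar F(1)=\gamma$. For $t>T_0+k_1$, the window $k_1$ contains only batches after $T_0$. By the law of large numbers, its threshold converges to $1$ in probability, uniformly over these $t$.

For $t>T_0$, at least half of the scores in the window $k_3$ come from the first $T_0$ periods. The expected fraction of its scores that are at most $3-1/T$ is therefore at most
$$\tfrac12(\gamma+2\bar z/3)\le2\gamma/3.$$
The expected fraction that are at most $3$ is at least $\gamma+2\bar z/3$. Both fractions have variance at most $1/T_0$, because the batches are independent. So this window's threshold lies in $[3-1/T,3]$ with probability tending to one, uniformly over $t>T_0$.

For $k_1<t\le T_0$, both windows contain at least $k_1$ scores, all i.i.d. from $Q_t$. By Lemma B.3, their errors tend to zero in probability, uniformly over these $t$. At most $2k_1$ periods remain uncovered by these cases.

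For $i\in\{1,3\}$, let $L^{(i)}$ be the average $\ell$-loss of the window $k_i$. The Lipschitz property of the CDFs and the uniform continuity of $\ell$ give
$$\mathbb E_{\Pi_i}\Big|L^{(i)}-\frac1T\sum_{t>T_0}\ell\big(|e_t(i)|\big)\Big|\to0.$$
Under $\Pi_i$, the summands are i.i.d. with mean $\frac23\mu'(\ell)$, by the table. Hence $L^{(i)}$ converges in $L^1$ to $\mu'(\ell)/3\le\eta/3$. The same is then true of $\mathbb E[L^{(i)}\mid\mathbf Q]$, so
$$\Pi_i\big(\mathrm{OPT}(\mathbf Q)>\eta\big)\to0,\qquad i\in\{1,3\}.\tag{14}$$

**Step 3: No procedure is good under both priors.** Fix a procedure and a period $t>T_0$. Let $\pi_t$ be the probability that it outputs $\widehat q_t\ge2$ when $\mathcal D_t$ is replaced by an independent sample from $Q_\circ$. By Step 1, $\pi_t$ is the same under both priors.

The past is independent of period $t$, and $Q_t^{\otimes B}\ge2^{-B}Q_\circ^{\otimes B}$. Given the type and the value of $z$ in period $t$, the events $\widehat q_t\ge2$ and $\widehat q_t<2$ therefore have probabilities at least $2^{-B}\pi_t$ and $2^{-B}(1-\pi_t)$.

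For type $+$, the first event forces $e_t(\widehat q_t)\ge z$. For type $-$, the second forces $e_t(\widehat q_t)\le-z$. Thus
$$\mathbb E_{\Pi_1}\widetilde\ell\big(|e_t(\widehat q_t)|\big)\ge\frac{2^{-B}\pi_t}3\,\nu'(\widetilde\ell),\qquad\mathbb E_{\Pi_3}\widetilde\ell\big(|e_t(\widehat q_t)|\big)\ge\frac{2^{-B}(1-\pi_t)}3\,\nu'(\widetilde\ell).$$
Add these inequalities and sum over $t>T_0$. For at least one $i\in\{1,3\}$,
$$\mathbb E_{\Pi_i}L_{\widetilde\ell}(\widehat q)\ge\frac{T-T_0}T\cdot\frac{2^{-B}}6\,\nu'(\widetilde\ell).$$
By (14), environments with $\mathrm{OPT}(\mathbf Q)>\eta$ contribute $o(1)$ to the left side, uniformly over procedures. The theorem follows with $c_B=2^{-B}\kappa_B/12$. ∎

### A.5 Proof of Theorem 4.3

Let $\mathcal F_{t-1}$ be generated by $\mathcal D_1,\dots,\mathcal D_{t-1}$, the scores $u_{t,m+1},\dots,u_{t,B}$ and all the dummy values. Then Assumption 3.1 holds. By Theorem 3.1,
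$$\mathbb E\min_kL_\ell(\widetilde q_{\cdot,k})\le\Gamma_m\,\mathrm{OPT}(\mathbf Q).$$
For the lagged benchmark, the corresponding inequality holds with factor $1$ by definition. Apply Theorem 4.1 with $\delta=1/T$, and bound the loss by $1$ on the exceptional event. Jensen's inequality for the concave function $\omega_m$ then gives (6).

Taking $m=B$ and using (2) gives the upper bound in (7).

For the lower bound, take any pair $(\mu,\nu)$ that is feasible for $\omega_B(\eta)$. Let $\mu_r$ and $\nu_r$ be their images under $z\mapsto rz$. Then $\nu_r\preceq_B\mu_r$ and $\mu_r(\ell)\le\eta$. Assumption 2.2 gives $\nu_r(\ell)\ge r^p\nu(\ell)$. Apply Theorem 4.2 with $\widetilde\ell=\ell$, and take the supremum over $(\mu,\nu)$. ∎

### A.6 Proofs of Corollaries 4.1 and 4.2

Both proofs use two families of pairs with $\nu\preceq_B\mu$. The first is
$$\mu=\delta_a,\qquad\nu=a^B\delta_1+(1-a^B)\delta_0,\qquad0<a\le1.\tag{15}$$
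For the second, take an integer $n\ge0$ and $0<a\le h\le1$. Let
$$\mu=\tfrac12\delta_a+\tfrac12a^nh\,\delta_1+\tfrac12(1-a^nh)\,\delta_0,\qquad\nu=\tfrac12(a/h)^n\delta_h+\big(1-\tfrac12(a/h)^n\big)\delta_0.\tag{16}$$
Here $2\nu(z^j)=a^nh^{j-n}$. This is at most $a^j$ for $1\le j\le n$, and at most $a^nh$ for $j>n$. In both cases it is at most $a^j+a^nh=2\mu(z^j)$.

**Proof of Corollary 4.1.** Put $a=\eta^{1/p}$. If $\mu(z^p)\le\eta$, then $\mu(z^j)\le a^j$ for $j\le p$ by Jensen's inequality, and $\mu(z^j)\le a^p$ for $j\ge p$. For $j\le B$, the same bounds hold for every $\nu\preceq_B\mu$.

If $p\ge B$, then $\nu(z^p)\le\nu(z^B)\le a^B$, and the pair (15) attains this value.

If $p<B$, write $p=n+f$ with $n=\lfloor p\rfloor$, so that $n+1\le B$. By Hölder's inequality,
$$\nu(z^p)\le\nu(z^n)^{1-f}\,\nu(z^{n+1})^f\le a^{n(1-f)+pf}=a^{n+f^2}.$$
The pair (16) with $h=a^f$ has $\mu(z^p)=a^p=\eta$ and $\nu(z^p)=\frac12a^{n+f^2}$. This proves the bounds on $\omega_B$. ∎

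**Proof of Corollary 4.2.** Suppose that $\ell(z)\asymp z^j$ with $j\in[B]$. Whenever $\nu\preceq_B\mu$, we have $\nu(\ell)\lesssim\nu(z^j)\le\mu(z^j)\lesssim\mu(\ell)$. So $\omega_B(\eta)\lesssim\eta$, and (6) gives statement 1.

Conversely, statement 1 and (7) give a constant $C'$ with $\omega_B(\eta)\le C'\eta$ on $(0,1]$. Assumption 2.2 makes $\ell$ positive on $(0,1]$, so we may apply this bound to (15) and (16). It yields
$$a^B\le C'\ell(a),\qquad\frac{\ell(h)}{h^n}\le C'\Big(\frac{\ell(a)}{a^n}+h\Big),\qquad0<a\le h\le1.\tag{17}$$
Let $j$ be the smallest nonnegative integer with $\liminf_{a\to0}\ell(a)/a^j>0$. The first inequality in (17) shows that $j$ exists and that $j\le B$. Continuity of $\ell$ at zero shows that $j\ge1$. By the choice of $j$ and the positivity of $\ell$, we have $\ell(z)\gtrsim z^j$ on $[0,1]$.

Now take $n=j-1$ in (17), and let $a\to0$ along a sequence with $\ell(a)/a^n\to0$. This gives $\ell(h)\le C'h^j$ for every $h\in(0,1]$. ∎

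### A.7 Details of the examples

**Example 4.1.** Put $K=\lceil\sqrt T\rceil$. Anomalies form a fraction at most $1/K$ of the longest window. Its empirical CDF is thus within $1/K$ of the empirical CDF of its ordinary scores. By Lemma B.3, its expected error in an ordinary period $t$ is $O(1/K+t^{-1/2})$. Hence $\mathrm{OPT}\lesssim T^{-1/2}$, and (6) gives the stated rate.

The bias-variance bound for a window is at least the sum of two terms. One is the largest Kolmogorov distance between $Q_t$ and a distribution in the window. The other is of order $k^{-1/2}$. The distance equals $1$ once the window contains more than $K$ periods, so the bound is $\gtrsim K^{-1/2}$. With $J\asymp\sqrt T$ change points, the time-averaged change-point rate is $\sqrt{(J+1)/T}\asymp T^{-1/4}$.

**Example 4.2.** By Lemma B.3, a window $k\le K$ has limiting average error $O(k/K+k^{-1/2})$. Take $k=\lceil K^{2/3}\rceil$.

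The rule of Han, Huang and Wang (2024a) minimizes $\widehat\phi(t,k)+\psi(t,k)$ over $k\in[t]$. With their tuning $\delta'=\delta/(4t^2)$, their definitions give
$$0\le\widehat\phi\le\frac5{12},\qquad\psi(t,k)\ge\frac{4\log(8t^2/\delta)}{Bk},\qquad\psi(t,t)\to0.$$
The selected window therefore has length at least $(\log t)/B$ for large $t$. At any fixed point, the empirical CDFs of all such windows converge in probability to the CDF of $\mathrm{Unif}(0,2)$, uniformly over the windows. This follows from Hoeffding's inequality and a union bound over $k$. So the selected threshold converges in probability to $1.8$, where the coverage errors of the two regimes are $0.1$ and $-0.1$.

**Example 4.3.** Run Algorithm 1 on the lagged windows with $m=B$ and $\ell(z)=\min\{1,(z/a-1)_+\}$. This loss satisfies $\ell(z)\le\mathbf 1\{z>a\}$ and $z^j\le(2a)^j+\ell(z)$. Theorem 4.1 and Markov's inequality bound the expected fraction by $5((2a)^j+\eta)/h^j+o(1)$, for each $j\in[B]$.

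For the lower bound, apply Theorem 4.2 with $\ell(z)=\min\{1,(2z/a-1)_+\}\ge\mathbf 1\{z>a\}$ and $\widetilde\ell(z)=\mathbf 1\{z\ge h\}$. Take
$$\mu=\tfrac12\delta_{a/2}+\tfrac\eta2\delta_r+\tfrac{1-\eta}2\delta_0,\qquad\nu=\pi\delta_h+(1-\pi)\delta_0,\qquad\pi=\min\Big\{1,\min_{j\in[B]}\frac{\mu(z^j)}{h^j}\Big\}.$$
Then $\mu(\ell)\le\eta$, $\nu\preceq_B\mu$ and $\nu(\widetilde\ell)=\pi$. Since $\mu(z^j)\asymp a^j+\eta$, the two bounds match.

## Appendix B: Technical lemmas

**Lemma B.1 (Exponential weights with noisy gains).** Consider at most $M$ actions, where $M\ge2$, with $\mathcal F_t$-measurable gains $A_{t,i}\in[-3,3]$. Let $\pi_{t,i}$ be probability weights proportional to $\exp(\beta\sum_{\tau<t}A_{\tau,i})$, where $\beta=\frac13\sqrt{2\log M/T}$. With probability at least $1-\delta$,
$$\max_i\frac1T\sum_{t=1}^T\mathbb E_t\Big[A_{t,i}-\sum_{i'}\pi_{t,i'}A_{t,i'}\Big]\le9\sqrt{\frac{2\log(M/\delta)}T}.$$

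**Proof.** Let $\Delta_{t,i}$ be the expression in brackets. For gains in an interval of length $R$, exponential weights satisfy $\max_i\sum_t\Delta_{t,i}\le(\log M)/\beta+\beta TR^2/8$ on every sequence (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). With $R=6$, this bound equals $3\sqrt{2T\log M}$.

Since $|\Delta_{t,i}|\le6$, the Azuma–Hoeffding inequality and a union bound give, with probability at least $1-\delta$,
$$\max_i\sum_t(\mathbb E_t\Delta_{t,i}-\Delta_{t,i})\le6\sqrt{2T\log(M/\delta)}.$$
Add the two bounds and divide by $T$. ∎

**Lemma B.2 (From dominated moments to equal moments).** For each $B$ there is a constant $\kappa_B>0$ with the following property. Let $\nu\preceq_B\mu$ be probability measures on $[0,r]$. Let $\mu'$ be the law of $UX$, where $X\sim\mu$ and $U\sim\mathrm{Unif}(0,1)$ are independent. Then some probability measure $\nu'$ on $[0,r]$ has the same first $B$ moments as $\mu'$ and satisfies $\nu'\ge\kappa_B\nu$.

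**Proof.** All norms on a finite-dimensional space are equivalent. So there is $\kappa_B>0$ such that $\int_0^1|P|\ge\kappa_B\sum_{j=0}^B|b_j|$ for every polynomial $P(z)=\sum_{j=0}^Bb_jz^j$.

Suppose that such a polynomial $P$ is nonnegative on $[0,r]$. Applying the norm inequality to $u\mapsto P(uX)$ gives
$$\mu'(P)=\mathbb E\int_0^1|P(uX)|\,du\ \ge\ \kappa_B\sum_{j=0}^B|b_j|\,\mu(z^j)\ \ge\ \kappa_B\sum_{j=0}^B|b_j|\,\nu(z^j)\ \ge\ \kappa_B\,\nu(P).\tag{18}$$

Let $\mathcal C$ be the convex cone generated by the curve $\{(1,z,\dots,z^B):z\in[0,r]\}$. It is closed, because the convex hull of the curve is compact and has first coordinate $1$. Consider the vector
$$y=\big(\mu'(z^j)-\kappa_B\nu(z^j)\big)_{j=0}^B.$$
If $y\notin\mathcal C$, a separating hyperplane gives a polynomial that is nonnegative on $[0,r]$ and violates (18). Hence $y\in\mathcal C$, so $y$ is the moment vector of a finite nonnegative measure $\rho$ on $[0,r]$. Take $\nu'=\kappa_B\nu+\rho$. Its moments of orders $0,\dots,B$ equal those of $\mu'$. ∎

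**Lemma B.3 (Coverage of an empirical quantile).** Let $\widehat F$ be the empirical CDF of $n$ real numbers, and let $q$ be the $\lceil\gamma n\rceil$-th smallest of them. For every continuous CDF $F$, we have $|F(q)-\gamma|\le\|\widehat F-F\|_\infty$. If the numbers are i.i.d. with CDF $F$, then $\mathbb E\|\widehat F-F\|_\infty\le\sqrt{\pi/(2n)}$.

**Proof.** The first claim follows from $\widehat F(q-)\le\gamma\le\widehat F(q)$ and the continuity of $F$. The second follows by integrating the inequality $\mathbb P(\|\widehat F-F\|_\infty>x)\le2e^{-2nx^2}$ of Massart (1990). ∎
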